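\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\xs}{x^\star}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How far can labels propagate?\\ Sharp thresholds for Euclidean random graphs on long tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the Geometric Hidden Community Model (GHCM) label a small seed and then carry the labels through space. For two communities, Gaudio and Guan showed that it suffices to follow the one informative community. With more communities, the informative ones can only be recognized through each other. We ask how far labels can then be carried, by any method, when there is no room to go around a bad region: on a circle, or on a long torus of bounded cross-section. We answer this for any number of communities and arbitrary observation distributions. Every symmetry $\omega$ of the model has a cost $\kappa(\omega)$, the minimum weight of a vertex cover in a bipartite graph on the labels. With $\Lambda\log n$ vertices per unit length, labels survive a distance $n^\beta$ exactly up to the group generated by the symmetries with $\Lambda\kappa(\omega)<\beta$, away from finitely many critical values. This gives a necessary and sufficient condition for almost exact recovery. It also gives the optimal accuracy below that threshold, which is a step function of the intensity and is attained in linear time. Every chain of normal subgroups of every finite group occurs as the sequence of phases of some GHCM.
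\end{abstract}

\section{Introduction}

Community detection, group synchronization and submatrix localization all ask for hidden vertex labels given noisy pairwise observations. In their geometric versions, the vertices are points in space and only nearby pairs are observed. The Geometric Stochastic Block Model was introduced in \cite{SB}, and its exact recovery threshold was found in \cite{ABS,GNW}. The Geometric Hidden Community Model (GHCM) of \cite{GGNW} allows any number of communities and general observations.

The optimal algorithms for these models propagate labels from a seed. In \cite{GNW,GGNW,GJ}, any vertex helps to label any nearby vertex, so propagation works as long as the vertices form a connected set. Gaudio and Guan \cite{GG} treated two-community models in dimension $d\ge2$ in which only one community $C^\star$ is informative. Their algorithm discovers $C^\star$ as it goes, and it relies on the connectivity of $C^\star$. They pointed out that with three or more communities no single set plays this role, because the communities that tell two labels apart must themselves be identified with the help of others.

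This raises an information-theoretic question. \emph{What takes the place of the connectivity of $C^\star$? How far can labels be carried by the best possible method, and what remains of them beyond that distance?} The natural setting is a long, thin domain, where an exploration cannot avoid a bad region.

We show that the answer is not the connectivity of a set of communities. Labels are lost one symmetry at a time, and the loss is governed by a vertex cover problem. The obstruction is a pair of adjacent slabs, each missing its own set of communities. Our main step is a proof that no longer or more intricate obstruction does better.

\section{Model and Main Results}

We measure lengths in units of the visibility radius and write $\ell=\log n$.

\begin{definition}[GHCM on a long torus]
Fix $\lambda,W>0$, a dimension $d\ge1$, a set $Z$ of $k\ge2$ labels, a positive prior $\pi$ on $Z$, and distributions $P_{ab}=P_{ba}$ on $\R$ for $a,b\in Z$. Let $L=n/(W^{d-1}\ell)$.
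\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity $\lambda\ell$ on $(\R/L\Z)\times(\R/W\Z)^{d-1}$.
\item The labels $\xs(u)$ are drawn independently from $\pi$.
\item Independently for every pair of distinct vertices at distance at most $1$, we observe $Y_{uv}\sim P_{\xs(u)\xs(v)}$. Such a pair is \emph{visible}.
\end{enumerate}
\end{definition}

For $d=1$ this is exactly the one-dimensional GHCM of \cite{GGNW,GG}. The \emph{slab} $[t,t']$ is the set of points with first coordinate in $[t,t']$. A slab of unit length contains $\Lambda\ell$ vertices on average, where
\[\Lambda=\lambda W^{d-1}.\]
Following \cite{HOS}, we call $c$ a \emph{witness} for labels $a\ne b$ if $P_{ac}\ne P_{bc}$. Our only assumption is that every two labels have a witness. Labels without one are statistically identical. Let $w>0$ be the minimum, over $a\neq b$, of the prior mass of their witnesses.

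Estimators know the parameters, see the locations and observations, and may be randomized. Let $\Omega$ be the group of \emph{permissible relabelings}, that is, permutations $\omega$ of $Z$ with $\pi_{\omega a}=\pi_a$ and $P_{\omega a,\omega b}=P_{ab}$ for all $a,b$. The agreement of an estimator is
\[A(\widetilde x,\xs)=\frac1{|V|}\max_{\omega\in\Omega}|\{u:\widetilde x(u)=\omega\xs(u)\}|.\]
\emph{Almost exact recovery} means that $A(\widetilde x,\xs)\to1$ in probability.

For $d=1$, \cite[Theorem 2.4]{GGNW} achieves almost exact recovery, given bounded log-likelihood ratios, in two cases. In the first, $w=1$ (the distinctness assumption) and $\lambda>1$. In the second, $\Omega$ is trivial and all the distributions differ. The same paper shows that exact recovery is impossible if $\lambda<1$ and $\Omega$ is nontrivial, because empty gaps disconnect the circle. Distance-dependent versions appear in \cite{AKL,GJ}. Most recently, Hoeneveld, Otto and Sala \cite{HOS} obtained exact recovery above the Chernoff--Hellinger threshold with distinctness replaced by a witness-connectivity condition and a separation condition on the seed. On the circle, their connectivity condition reads $\lambda w>1$.

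Our thresholds are determined by the following quantity.

\begin{definition}[Cost of a relabeling]
A pair $(a,b)\in Z^2$ is a \emph{conflict} of $\omega\in\Omega$ if $P_{ab}\ne P_{a,\omega b}$. A \emph{cover} is a pair of sets $C,C'\subseteq Z$ such that every conflict $(a,b)$ has $a\in C$ or $b\in C'$. The \emph{cost} of $\omega$ is
\[\kappa(\omega)=\min\{\pi(C)+\pi(C'):(C,C')\text{ is a cover}\}.\]
\end{definition}

Suppose that the labels in $C$ are absent from the slab $[t-1,t]$ and those in $C'$ are absent from $[t,t+1]$. Then applying $\omega$ to the right of $t$ does not change the distribution of any observation across $t$. This event has probability $n^{-\Lambda\kappa(\omega)}$.

\begin{proposition}\label{prop:cost}
Let $\omega\in\Omega$, and let $\supp\omega$ be the set of labels that it moves.
\begin{enumerate}
\item[(a)] $\kappa(\omega)$ is the largest probability that $(a,b)$ is a conflict, over all couplings of $a\sim\pi$ and $b\sim\pi$.
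\item[(b)] $\kappa(\sigma\omega\sigma^{-1})=\kappa(\omega)$ for all $\sigma\in\Omega$.
\item[(c)] If $\omega\ne\id$, then $w\le\kappa(\omega)\le\pi(\supp\omega)$.
\end{enumerate}
\end{proposition}

Our first result characterizes almost exact recovery, including at the threshold itself.

\begin{theorem}\label{thm:almost}
Almost exact recovery is possible if and only if $\Lambda\kappa(\omega)>1$ for every $\omega\in\Omega\setminus\{\id\}$. When it is possible, it can be achieved in time $O(n\log n)$.
\end{theorem}

To describe what survives below this threshold, define
\[H(\Lambda)=\big\langle\omega\in\Omega:\Lambda\kappa(\omega)<1\big\rangle,\qquad
\alpha(\Lambda)=\sum_{a\in Z}\frac{\pi_a}{|H(\Lambda)a|},\]
where $H(\Lambda)a$ is the orbit of $a$. By Proposition \ref{prop:cost}(b), $H(\Lambda)$ is a normal subgroup of $\Omega$. We call $\Lambda$ \emph{critical} if $H$ jumps there, meaning that $\Lambda\kappa(\omega)=1$ for some $\omega\notin H(\Lambda)$. There are at most $\log_2|\Omega|$ critical values.

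\begin{theorem}\label{thm:accuracy}
Suppose that $\Lambda$ is not critical, and let $\xi>0$.
\begin{enumerate}
\item[(a)] Every estimator satisfies $A(\widetilde x,\xs)\le\alpha(\Lambda)+\xi$ with high probability.
\item[(b)] Algorithm \ref{alg} runs in time $O(n\log n)$. With high probability, there is $\omega_0\in\Omega$ such that its output satisfies $\widetilde x(u)\in H(\Lambda)\omega_0\xs(u)$ for all but $o(n)$ vertices, and $A(\widetilde x,\xs)\ge\alpha(\Lambda)-\xi$.
\end{enumerate}
\end{theorem}

The same costs determine how far a seed can be propagated.

\begin{theorem}\label{thm:reach}
Let $\beta\in(0,1)$ be such that $\Lambda/\beta$ is not critical. Reveal all labels in the slab $[0,1]$, and let $u$ be a uniformly random vertex of the slab $[n^\beta,n^\beta+1]$. The optimal probability of guessing $\xs(u)$ converges to $\alpha(\Lambda/\beta)$.
\end{theorem}

All these thresholds depend on $P$ only through which of its entries coincide. Under distinctness, Proposition \ref{prop:cost}(c) gives $\kappa(\omega)=1$ for all $\omega\ne\id$, so there is at most one transition, at $\Lambda=1$. Without distinctness there can be several.

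\begin{example}[Hierarchical communities]
Let $Z$ be the leaves of a complete $r$-ary tree of depth $D$, with uniform prior. Let $P_{ab}$ be an injective function of the depth of the lowest common ancestor of $a$ and $b$, so that $\Omega$ is the automorphism group of the tree. The coupling $a=b$ shows that $\kappa(\omega)=\pi(\supp\omega)$. Moving a node at depth $j$ costs at least $2r^{-j}$, with equality for a swap of sibling subtrees. Such swaps at depths greater than $j$ generate the group fixing all nodes at depth $j$. Hence, for $r^j/2<\Lambda<r^{j+1}/2$ with $j<D$, exactly the top $j$ levels can be recovered, and $\alpha=r^{j-D}$.

The case $D=1$ includes the symmetric $k$-community Geometric SBM, with edge probabilities $p\ne q$. On the circle, its optimal accuracy jumps from $1/k$ to $1$ at $\lambda=k/2$. Conjecture 2.2(2) of \cite{GGNW} predicts exact recovery once $\lambda>1$ and $4\lambda\big(1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\big)>k$. It therefore fails for every $k\ge3$ when $p$ is near $1$ and $q$ is near $0$.
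\end{example}

\begin{example}[Connectivity is not the criterion]
Let $Z=\{1,2\}\times\{\pm1\}$, where group $1$ has mass $p<1/2$ and signs are uniform. An observation across the groups is the product of the two signs plus Gaussian noise. An observation within a group is pure noise. The only nontrivial symmetry is the global sign flip. Its conflicts are all pairs from different groups, so its cost is $2p$. On the circle, the threshold is $\lambda=1/(2p)$. This lies strictly between $1$, where the vertices become connected, and $1/w=1/p$, where the witnesses do.
\end{example}

In general, there is no restriction on the sequence of phases.

\begin{proposition}\label{prop:universal}
Let $\{1\}=N_0\subsetneq N_1\subsetneq\dots\subsetneq N_r=G$ be normal subgroups of a finite group $G$, and let $\infty=\Lambda_0>\Lambda_1>\dots>\Lambda_r>1$ and $\Lambda_{r+1}=0$. There is a model with Bernoulli observations in which $\Omega\cong G$ and $H(\Lambda)=N_j$ for $\Lambda_{j+1}<\Lambda<\Lambda_j$.
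\end{proposition}

\section{Recovery Algorithm}\label{sec:alg}

As in \cite{GNW,GGNW,GG}, the algorithm has a coarse phase and a refinement phase. Phase I does not grow a labeling from a seed. It lists a bounded number of candidate labelings for each block. It then uses dynamic programming to choose a sequence that fits the observations and is plausible under the prior. Throughout Sections \ref{sec:alg} and \ref{sec:ach}, $\Lambda$ is not critical and $H=H(\Lambda)$, except where stated in the proof of Theorem \ref{thm:reach}.

\subsection{Phase I}

\paragraph{Reduction to a graph.}
Choose a measurable $\varphi:\R\to[0,1]$ such that the numbers $q_{ab}=\int\varphi\,dP_{ab}$ differ whenever the distributions differ. To find one, pick a set separating each pair of distinct distributions and take a generic convex combination of the indicators. Let $q_0$ be the least nonzero value of $|q_{ab}-q_{a'b'}|$. Join each visible pair independently with probability $\varphi(Y_{uv})$, and let $X$ be the adjacency matrix. For a labeling $y$, put $Q_y(u,v)=q_{y(u)y(v)}$, including when $u=v$. For $U\subseteq V$ we use the cut norm
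\[\|F\|_U=\max_{T,T'\subseteq U}\Big|\sum_{u\in T,\,v\in T'}F(u,v)\Big|.\]

\paragraph{Blocks.}
Since $\Omega$ is finite and $\Lambda$ is not critical, we can fix $\eta>0$ and an integer $m\ge1$ such that
\begin{equation}\label{eq:m}
\Lambda\kappa(\omega)\le(1+\eta)\frac{m+2}{m}\quad\Longrightarrow\quad\omega\in H.
\end{equation}
Cut the torus into $K=\lceil(m+2)L\rceil$ equal slabs, called \emph{slices}. Cut the cross-section into a fixed grid of $J$ equal cubes of diameter at most $1/(m+2)$, with $J=1$ if $d=1$. Each cube determines a \emph{lane} running around the torus. A \emph{block} $B$ is the intersection of a slice and a lane, and $V(B)$ is its vertex set.

Two blocks, possibly equal, are \emph{linked} if they lie in one lane at most $m$ slices apart, or if they lie in one slice and share a face. For linked $B,B'$ we call $U=V(B)\cup V(B')$ a \emph{patch}. All pairs in a patch are visible. Let $s=\Lambda\ell L/(KJ)$ be the expected size of a block, and set
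\begin{equation}\label{eq:h}
h=(1+\eta)(m+2)J/\Lambda,\qquad\text{so that}\qquad hs=(1+\eta-o(1))\ell.
\end{equation}

\paragraph{Plausibility.}
Let $N_a(y,B)$ count the vertices of $B$ to which $y$ gives label $a$. A \emph{run} is a sequence of $M$ consecutive slices, for a constant $M$ chosen below.

\begin{definition}
A slice is \emph{$\tau$-balanced} for $y$ if $|N_a(y,B)-\pi_as|\le\tau s$ for all its blocks $B$ and all $a\in Z$. The \emph{$\delta$-vacancy} of a block $B$ is $\pi(\{a:N_a(y,B)\le\delta s\})$. The labeling $y$ is \emph{$(\tau,\delta)$-plausible} if in every run
\begin{enumerate}
\item[(P1)] fewer than $M/2$ slices fail to be $\tau$-balanced, and
\item[(P2)] the $\delta$-vacancies of the blocks sum to at most $h$.
\end{enumerate}
\end{definition}

Fix $\tau>0$ such that $3\tau$ is smaller than every $\pi_a$ and every nonzero $|\pi_a-\pi_b|$.

\begin{lemma}\label{lem:truth}
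There are constants $\Delta,M,\delta_0>0$ such that, for all fixed $\delta\in(0,\delta_0)$ and $\zeta>0$, the following hold with high probability.
\begin{enumerate}
\item[(a)] Every block has at most $\Delta s$ vertices.
\item[(b)] $\xs$ is $(\tau/2,2\delta)$-plausible, and all but $o(K)$ slices are $\tau/2$-balanced for it.
\item[(c)] $\|X-Q_{\xs}\|_U\le\zeta s^2$ for every patch $U$.
\end{enumerate}
\end{lemma}

We take these $\Delta$ and $M$, and then fix $\delta<\delta_0$ and $\zeta$ with
\begin{equation}\label{eq:delta}
2k\delta<q_0^2\tau,\qquad 5\zeta<q_0\delta^2/k^2.
\end{equation}
In particular $\delta<\tau$.

\paragraph{Candidates.}
We use weak regularity, much as Frieze and Kannan \cite{FK} did for dense optimization problems. We need the following form \cite[Theorem 1.3 and the remark after it]{FLZ}. For every $\epsilon>0$ there is a deterministic algorithm that, given a graph on $U$ with adjacency matrix $X$, partitions $U$ into $O_\epsilon(1)$ parts in time $O_\epsilon(|U|^2)$. The matrix $\overline X_U$ obtained by averaging $X$ over products of parts satisfies $\|X-\overline X_U\|_U\le\epsilon|U|^2$.

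Apply this to every patch with $\epsilon=\zeta/(2\Delta)^2$, so that $\|X-\overline X_U\|_U\le\zeta s^2$. Each block lies in $O(1)$ patches. The common refinement of their partitions divides the block into at most $R=O(1)$ \emph{atoms}. Fix $\rho>0$ with
\begin{equation}\label{eq:rho}
kR\rho\le\min\{\tau/2,\ \delta,\ \zeta/(8\Delta)\}.
\end{equation}
Order each atom arbitrarily and cut it into consecutive \emph{chunks} of $\lfloor\rho s\rfloor$ vertices, the last possibly smaller. A \emph{candidate} is a labeling of $V$ that is constant on every chunk. A candidate $y$ is \emph{feasible} if it is $(\tau,\delta)$-plausible and $\|\overline X_U-Q_y\|_U\le3\zeta s^2$ for every patch $U$. Phase I returns a feasible candidate $\widehat x$ with the most $\tau$-balanced slices.

\subsection{Phase II}

For $u\in V(B)$, define the loss
\[\mathcal L_a(u,y)=\sum_{v\in V(B)\setminus\{u\}}\big(X_{uv}-q_{a,y(v)}\big)^2.\]
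Phase II relabels each vertex by minimizing this loss against $\widehat x$. It then keeps only the $H$-orbit of the result.

\begin{algorithm}[ht]
\caption{Optimal recovery on a long torus}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Phase I:}
\State Form $X$ and the blocks. If a block has more than $\Delta s$ vertices, return any labeling.
\State Compute $\overline X_U$ for every patch, and form the atoms and chunks.
\State Find a feasible candidate $\widehat x$ with the most $\tau$-balanced slices. If there is none, return any labeling.\label{line:dp}
\Statex \textbf{Phase II:}
\State Fix one representative of each $H$-orbit in $Z$.
\For{$u\in V$}
\State Set $\check x(u)=\argmin_a\mathcal L_a(u,\widehat x)$, and let $\widetilde x(u)$ be the representative of $H\check x(u)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We count arithmetic operations and evaluations of $\varphi$ at unit cost. A slice has $O(1)$ chunks, and hence $O(1)$ candidate labelings. The matrix $\overline X_U-Q_y$ is constant on products of chunks, so its cut norm is attained on unions of chunks and takes constant time to compute. Each constraint involves at most $\max\{M,m+1\}$ consecutive slices. Line \ref{line:dp} therefore takes time $O(K)$: enumerate the labelings of that many initial slices, and run a dynamic program around the torus. The other steps take time $O(K\ell^2)=O(n\log n)$, which is linear in the number of observations.

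\begin{remark}[Fitting the observations is not enough]\label{rem}
Let $Z=\{1,2,3\}\times\{\pm1\}$ with uniform signs and distinct group masses, where groups $2$ and $3$ have small total mass $p$. Let $P_{(i,\sigma),(j,\sigma')}=\mathcal N(e_{ij}\sigma\sigma',1)$, where $e_{13}=e_{31}=-1$ and all other $e_{ij}$ equal $1$. The only nontrivial symmetry is the sign flip. Every pair is a conflict, so the threshold is $\Lambda=1$.

However, if $4p\Lambda<1$, there are many stretches of four unit slabs containing only group $1$. Relabel $(1,\sigma)$ in these four slabs as $(1,\sigma)$, $(2,\sigma)$, $(3,\sigma)$ and $(1,-\sigma)$, respectively. This reverses the sign across the stretch without changing the distribution of any observation in it. What rules out the false labeling is its own long vacancy of group $1$, which (P2) detects.
\end{remark}

\section{Proof of Achievability}\label{sec:ach}

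\subsection{Proof of Lemma \ref{lem:truth}}

The counts $N_a(\xs,B)$ are independent Poisson variables with means $\pi_as$, and $s=\Theta(\ell)$. Part (a) follows from a Chernoff bound and a union bound when $\Delta$ is large.

For (b), the slices fail to be $\tau/2$-balanced independently, each with probability at most $n^{-c}$ for some $c>0$. By Markov's inequality, only $o(K)$ of them fail. A given run violates (P1) with probability at most $2^Mn^{-cM/2}$, which is $O(n^{-2})$ for $M=\lceil4/c\rceil$.

If a run violates (P2), it contains a set $F$ of pairs $(a,B)$ with $\sum_{(a,B)\in F}\pi_a>h$ and $N_a(\xs,B)\le2\delta s$ for all $(a,B)\in F$. For $2\delta<\pi_a$, the Poisson lower tail bound gives
\[\bP\big(N_a(\xs,B)\le2\delta s\big)\le\exp\big(-\pi_as+\psi(\delta)s\big),\qquad\psi(\delta)=2\delta\log\frac{e}{2\delta}.\]
By \eqref{eq:h}, the run violates (P2) with probability at most
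\begin{equation}\label{eq:vac}
2^{kJM}\exp\big(-hs+kJM\psi(\delta)s\big)=O(n^{-1-\eta/2})
\end{equation}
once $\delta$ is small. There are $O(n)$ runs, which proves (b).

For (c), condition on locations and labels satisfying (a), and fix $T,T'\subseteq U$. The diagonal contributes $O(s)$ to the sum of $X-Q_{\xs}$ over $T\times T'$. The rest is a sum of $O(s^2)$ independent, bounded, centered variables. By Hoeffding's inequality, the total exceeds $\zeta s^2$ in absolute value with probability at most $e^{-c's^2}$ for some $c'>0$. There are only $O(n)\cdot4^{2\Delta s}=e^{O(s)}$ choices of $(U,T,T')$. \qed

\subsection{Comparing the estimate with the truth}

In this subsection we assume the conclusions of Lemma \ref{lem:truth}. The arguments are deterministic.

\begin{lemma}\label{lem:exists}
A feasible candidate exists, and all but $o(K)$ slices are $\tau$-balanced for $\widehat x$.
\end{lemma}

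\begin{proof}
Permute the true labels within each atom so that equal labels are consecutive, and call the result $x'$. This preserves all counts $N_a$. Each $\overline X_U$ is invariant under permutations within atoms, so
\[\|\overline X_U-Q_{x'}\|_U=\|\overline X_U-Q_{\xs}\|_U\le2\zeta s^2.\]
Each atom has fewer than $k$ chunks on which $x'$ is not constant. Making these constant gives a candidate $y$ and changes at most $kR\rho s$ labels per block. In a patch, it changes at most $8\Delta kR\rho s^2$ entries of $Q_{x'}$, each by at most $1$.

By \eqref{eq:rho}, $\|\overline X_U-Q_y\|_U\le3\zeta s^2$. Also by \eqref{eq:rho}, every slice that is $\tau/2$-balanced for $\xs$ is $\tau$-balanced for $y$, and each $\delta$-vacancy of $y$ is at most the corresponding $2\delta$-vacancy of $\xs$. So $y$ is feasible, and $\widehat x$ has at least as many balanced slices as $y$.
\end{proof}

For a block $B$, let
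\[S(B)=\big\{(a,b)\in Z^2:\ |\{u\in V(B):\xs(u)=a,\ \widehat x(u)=b\}|>\delta s/k\big\}.\]
If $N_a(\xs,B)>\delta s$, then $a$ is the first coordinate of some pair in $S(B)$. Likewise, if $N_b(\widehat x,B)>\delta s$, then $b$ is a second coordinate. Moreover, for linked blocks $B,B'$,
\begin{equation}\label{eq:compat}
(a,b)\in S(B),\quad(a',b')\in S(B')\quad\Longrightarrow\quad P_{aa'}=P_{bb'}.
\end{equation}
Indeed, the triangle inequality gives $\|Q_{\xs}-Q_{\widehat x}\|_U\le5\zeta s^2$ on their patch. Summing over the two vertex sets that define these pairs gives $|q_{aa'}-q_{bb'}|(\delta s/k)^2\le5\zeta s^2$. By \eqref{eq:delta}, this forces $q_{aa'}=q_{bb'}$.

Call a slice an \emph{anchor} if it is $\tau$-balanced for both $\xs$ and $\widehat x$. Both labelings are $(\tau,\delta)$-plausible, so every run contains an anchor.

\begin{lemma}\label{lem:frame}
Every anchor has a \emph{frame} $\omega\in\Omega$ such that $S(B)=\{(a,\omega a):a\in Z\}$ for all its blocks $B$.
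\end{lemma}

\begin{proof}
Every count in $B$ exceeds $2\tau s>\delta s$, so every label occurs in both coordinates of $S(B)$. Suppose $(a,b),(a,b')\in S(B)$. For any $c$, choose $(c',c)\in S(B)$. Then \eqref{eq:compat} gives $P_{bc}=P_{ac'}=P_{b'c}$. Distinct labels have a witness, so $b=b'$. The same argument applies with the coordinates exchanged. Hence $S(B)$ is the graph of a permutation $\omega$, which preserves $P$ by \eqref{eq:compat}.

Both $N_a(\xs,B)$ and $N_{\omega a}(\widehat x,B)$ exceed the number of vertices of type $(a,\omega a)$ by an amount in $[0,\delta s]$. Thus $|\pi_a-\pi_{\omega a}|\le2\tau+\delta<3\tau$, so $\pi_a=\pi_{\omega a}$ and $\omega\in\Omega$.

If a neighboring block of the slice has permutation $\omega'$, then $P_{\omega c,\omega'a}=P_{ca}=P_{\omega c,\omega a}$ for all $a,c$. Hence $\omega'=\omega$. The grid of blocks in a slice is connected, which completes the proof.
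\end{proof}

Between anchors, $S(B)$ need not be the graph of a permutation, and one community may be mistaken for another, as in Remark \ref{rem}. The next lemma controls all such transitions. Its idea is to follow one \emph{true} community and one \emph{estimated} community together.

\begin{lemma}\label{lem:key}
If consecutive anchors have frames $\omega_0$ and $\omega_1$, then $\kappa(\omega_0^{-1}\omega_1)\le h/(mJ)$. Consequently, all frames lie in one coset of $H$.
\end{lemma}

\begin{proof}
Replacing $\widehat x$ by $\omega_0^{-1}\widehat x$ preserves $Q_{\widehat x}$, balance and vacancies. So we may assume that the frames are $\id$ and $\omega=\omega_0^{-1}\omega_1$. Let the anchors be the slices $t_0<t_1$.

Fix a lane. For $t_0\le t\le t_1$, let $S_t=S(B)$, where $B$ is the block of this lane in slice $t$. Put $S_t=S_{t_0}$ for integers $t<t_0$ and $S_t=S_{t_1}$ for $t>t_1$. Then \eqref{eq:compat} holds between $S_t$ and $S_{t'}$ whenever $|t-t'|\le m$.

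Fix also a residue class $I$ modulo $m$. Let $f(b)$ be the number of $t\in I$ for which $b$ is not a first coordinate of $S_t$. Let $f'(a)$ be the number of $t\in I$ for which $a$ is not a second coordinate of $S_t$. We claim that
\begin{equation}\label{eq:two}
f'(a)+f(b)\ge2\qquad\text{for every conflict }(a,b)\text{ of }\omega.
\end{equation}

Suppose that $f'(a)+f(b)\le1$. For each $t\in I$ where it is possible, choose $c_t$ with $(b,c_t)\in S_t$. Let $t<t'$ be consecutive such indices. There are two cases.
\begin{itemize}
\item If $t'=t+m$, then $a$ is a second coordinate of $S_t$ or of $S_{t'}$, because $f'(a)\le1$.
\item Otherwise $t'=t+2m$ and $f(b)=1$. Then $f'(a)=0$, so $a$ is a second coordinate of $S_{t+m}$.
\end{itemize}
In both cases there is a pair $(a',a)\in S_{t''}$ with $t''$ within distance $m$ of both $t$ and $t'$. Applying \eqref{eq:compat} twice gives
\[P_{a,c_t}=P_{a'b}=P_{a,c_{t'}}.\]
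So $P_{a,c_t}$ does not depend on $t$. Since $c_t=b$ for $t\le t_0$ and $c_t=\omega b$ for $t\ge t_1$, the pair $(a,b)$ is not a conflict. This proves \eqref{eq:two}.

Taking expectations under the optimal coupling of Proposition \ref{prop:cost}(a) gives
\[2\kappa(\omega)\le\sum_a\pi_af'(a)+\sum_b\pi_bf(b).\]
Now sum over the $m$ residue classes and the $J$ lanes. Only blocks strictly between the anchors contribute, and each contributes at most the sum of its $\delta$-vacancies for $\widehat x$ and for $\xs$. These blocks lie in a single run, because every run contains an anchor. By (P2), $2mJ\kappa(\omega)\le2h$. Finally, \eqref{eq:m} and \eqref{eq:h} give $\omega\in H$.
\end{proof}

\subsection{Refinement}

Call a vertex $u$ \emph{clear} if $\mathcal L_b(u,\xs)-\mathcal L_a(u,\xs)>q_0^2\tau s$ for $a=\xs(u)$ and all $b\ne a$. Condition on the locations and labels, and suppose that the slice of $u$ is $\tau$-balanced for $\xs$. The difference is then a sum of $O(s)$ independent terms in $[-1,1]$. Counting only one witness community for $a$ and $b$, its mean satisfies
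\[\sum_v\big(q_{a,\xs(v)}-q_{b,\xs(v)}\big)^2\ge q_0^2(2\tau s-1).\]
By Hoeffding's inequality, $u$ is clear with probability at least $1-n^{-c}$ for some $c>0$.

In a block of an anchor with frame $\omega$, the labelings $\widehat x$ and $\omega\xs$ differ on at most $k\delta s$ vertices. Hence $|\mathcal L_{\omega b}(u,\widehat x)-\mathcal L_b(u,\xs)|\le k\delta s$ for every $b$. By \eqref{eq:delta},
\begin{equation}\label{eq:clear}
\check x(u)=\omega\xs(u)\quad\text{for every clear vertex $u$ of an anchor with frame $\omega$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:accuracy}(b) and of sufficiency in Theorem \ref{thm:almost}]
By Lemmas \ref{lem:truth} and \ref{lem:exists} and Markov's inequality, with high probability all but $o(n)$ vertices are clear and lie in anchors. Let $\omega_0$ be any frame. For these vertices, Lemma \ref{lem:key} and \eqref{eq:clear} give
\[\check x(u)\in\omega_0H\xs(u)=H\omega_0\xs(u).\]
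So $\widetilde x(u)$ lies in the correct orbit, and it equals $\omega_0\xs(u)$ whenever the latter is a representative. The prior is constant on orbits, so the representatives have total mass $\alpha(\Lambda)$. The law of large numbers, applied to each of the finitely many possible $\omega_0$, gives the bound on the agreement.

Under the condition of Theorem \ref{thm:almost}, $\Lambda$ is not critical and $H$ is trivial, so $\alpha(\Lambda)=1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:reach}]
Take $H=H(\Lambda/\beta)$, and choose $m,\eta$ in \eqref{eq:m} with $\Lambda/\beta$ in place of $\Lambda$. Replace $h$ by $\beta h$, and run the algorithm only on the slices meeting $[0,n^\beta+1]$. Require also of a feasible candidate that the first slice and the slices meeting $[n^\beta,n^\beta+1]$ be $\tau$-balanced.

There are now $O(n^\beta)$ runs, and the bound \eqref{eq:vac} becomes $O(n^{-\beta(1+\eta/2)})$, so Lemma \ref{lem:truth} still holds. The $O(1)$ specified slices are $\tau/2$-balanced for $\xs$ with high probability. So the candidate of Lemma \ref{lem:exists} is still feasible, and these slices are anchors. Lemma \ref{lem:key} now bounds costs by $\beta h/(mJ)$, and again places all frames in one coset of $H$.

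The revealed labels determine the frame $\omega_0$ of the first slice. With high probability $u$ is clear, and then $\omega_0^{-1}\check x(u)\in H\xs(u)$. Guessing the representative of this orbit succeeds with probability $\alpha(\Lambda/\beta)-o(1)$.
\end{proof}

\section{Proof of Impossibility}

Rare domain walls are the classical reason that one-dimensional systems lack long-range order. The empty gaps of \cite{GGNW} are walls with cover $(\emptyset,Z)$. We use general covers to hide a random walk on a subgroup of $\Omega$ inside the model.

\subsection{A hidden random walk}

Fix $\beta\in(0,1]$. Let $\Gamma=\{\gamma\in\Omega:\Lambda\kappa(\gamma)<\beta\}$, which generates $H=H(\Lambda/\beta)$. Choose constants with
\[\max_{\gamma\in\Gamma}\Lambda\kappa(\gamma)<\theta<\theta'<\beta.\]
Starting at $0$, cut the torus into $N=\lfloor L/2\rfloor$ equal slabs, called \emph{windows}. Each has a left and a right half of length $L/(2N)\in[1,1+o(1)]$. Visible pairs lie in the same half or in adjacent halves.

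Let $\Pi$ be the law of the labeled point process in a window. Let $T_\gamma$ apply $\gamma$ to the labels in the right half. This map preserves $\Pi$. For $\gamma\in\Gamma$, fix an optimal cover $(C,C')$. Let $\mu_\gamma$ be $\Pi$ conditioned on having no label from $C$ in the left half and none from $C'$ in the right half. For large $n$ this event has probability at least $n^{-\theta}$, so both $\mu_\gamma$ and its image $T_\gamma\mu_\gamma$ are at most $n^\theta\Pi$. Hence there is a probability measure $\Pi'$ with
\begin{equation}\label{eq:mix}
\Pi=\frac{n^{-\theta}}{|\Gamma|}\sum_{\gamma\in\Gamma}\frac{\mu_\gamma+T_\gamma\mu_\gamma}{2}+(1-n^{-\theta})\Pi'.
\end{equation}

We sample the model as follows. Independently, each window $j$ is a \emph{wall} with probability $n^{-\theta}$. A wall receives a uniform mark $\gamma_j\in\Gamma$ and a configuration $z_j\sim\mu_{\gamma_j}$. A fair coin then sets its \emph{step} $\sigma_j$ to $\id$ or $\gamma_j$. Any other window receives $z_j\sim\Pi'$ and $\sigma_j=\id$. Write $z(u)$ for the resulting provisional labels. Put $g_0=\id$ and $g_j=\sigma_1\cdots\sigma_j$, and define
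\[\xs(u)=\begin{cases}g_{j-1}z(u)&\text{in the left half of window }j,\\ g_jz(u)&\text{in the right half of window }j.\end{cases}\]
In window $j$, this is $g_{j-1}$ applied to $T_{\sigma_j}z_j$. By \eqref{eq:mix}, $T_{\sigma_j}z_j$ has law $\Pi$, and it is independent of the earlier windows, which determine $g_{j-1}$. Since $\Pi$ is $\Omega$-invariant, $(V,\xs)$ has the correct law.

Consider a visible pair $u,v$. If they lie in one half, or on the two sides of the boundary between windows $j$ and $j+1\le N$, then the same permutation is applied to both labels. So $Y_{uv}\sim P_{z(u)z(v)}$. If $u$ and $v$ lie in the left and right halves of window $j$, then $Y_{uv}\sim P_{z(u),\sigma_jz(v)}$, which equals $P_{z(u)z(v)}$ by the definition of a cover. The only remaining pairs join window $N$ to window $1$, and there $Y_{uv}\sim P_{g_Nz(u),z(v)}$.

Let $\mathcal F$ be generated by the set of walls, their marks, and the configurations $z_j$. We have shown that, given $\mathcal F$ and $g_N$, the observations are independent of the coins. Let $\mathcal G$ be generated by $\mathcal F$, $g_N$, the observations and the estimator's randomness.

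\begin{lemma}\label{lem:walk}
On an $\mathcal F$-measurable event of probability $1-o(1)$, the following holds uniformly over $i<j$ with $\min\{i,j-i,N-j\}\ge n^{\theta'}$. Given $\mathcal G$, the law of $(g_i,g_j)$ is within total variation distance $o(1)$ of the uniform law on $H^2$.
\end{lemma}

\begin{proof}
Write every element of the finite group $H$ as a word in $\Gamma$, and concatenate these words into one word of length $p$. Every element of $H$ is then the product of a subword. By Chernoff and union bounds, with high probability every stretch of $\lceil n^{\theta'}\rceil$ windows contains at least $n^{\theta'-\theta}/2$ walls, whose sequence of marks contains at least $\ell$ disjoint contiguous copies of the word.

Condition on such an $\mathcal F$. The product of the steps in one copy takes every value in $H$ with probability at least $2^{-p}$. Its law is therefore a mixture giving weight $2^{-p}$ to the uniform law. A product of independent elements of $H$ is uniform if one factor is. So the product of the steps over any stretch of at least $n^{\theta'}$ windows is within $(1-2^{-p})^\ell=o(1)$ of uniform.

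Disjoint stretches are independent, so $(g_i,g_j,g_N)$ is within $o(1)$ of uniform on $H^3$. As $|H|$ is constant, $(g_i,g_j)$ remains nearly uniform given any value of $g_N$. Conditioning further on $\mathcal G$ changes nothing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:accuracy}(a)]
Take $\beta=1$, fix $\omega\in\Omega$, and let $I_u$ indicate that $\widetilde x(u)=\omega\xs(u)$. Given $\mathcal G$, this is a function of the single permutation $g_j$ applied to $z(u)$. With high probability every window has $O(\ell)$ vertices. Lemma \ref{lem:walk} then gives
\[\mathbb E[I_u\mid\mathcal G]\le\frac1{|Hz(u)|}+o(1),\qquad\operatorname{Cov}(I_u,I_v\mid\mathcal G)=o(1),\]
for all but $o(n)$ vertices and all but $o(n^2)$ pairs, respectively. Since $Hz(u)=H\xs(u)$, the average of $1/|Hz(u)|$ over $V$ tends to $\alpha(\Lambda)$ in probability. Chebyshev's inequality and a union bound over $\omega$ complete the proof.
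\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:reach}]
The revealed labels lie in the left half of window $1$, where $\xs=z$, so they are $\mathcal F$-measurable. The target $u$ is chosen independently of the coins, and $\xs(u)=g_jz(u)$ with $j=\Theta(n^\beta)$. By Lemma \ref{lem:walk}, any guess is correct with probability at most $\mathbb E[1/|H\xs(u)|]+o(1)=\alpha(\Lambda/\beta)+o(1)$.
\end{proof}

\subsection{Necessity in Theorem \ref{thm:almost}}

At the threshold there need not be enough walls for the walk to mix, so we plant two. Let $\gamma\ne\id$ satisfy $\Lambda\kappa(\gamma)\le1$, and let $(C,C')$ be an optimal cover. By Proposition \ref{prop:cost}(c), $C\cup C'\ne\emptyset$. Consider the grids
\[I=\ell^{-1}\Z\cap[0,L/8],\qquad I'=\ell^{-1}\Z\cap[L/2,5L/8],\]
each of size $\Theta(n)$. For $t\in I$, let $E_t$ be the event that $[t-1,t]$ has no label from $C$ and $[t,t+1]$ has none from $C'$. For $t'\in I'$, define $E'_{t'}$ in the same way with $C$ and $C'$ exchanged. Each event has probability $p=n^{-\Lambda\kappa(\gamma)}\ge1/n$.

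Choose $(t,t')$ uniformly from $I\times I'$, and sample $(V,x)$ conditioned on $E_t\cap E'_{t'}$. Obtain $y$ from $x$ by applying $\gamma$ in the slab $[t,t']$. By the cover property, $x$ and $y$ induce the same law on the observations, so we may give them the same observations.

The density of $(V,x)$ with respect to the original law is the product of $(p|I|)^{-1}\sum_t\mathbf 1_{E_t}$ and the analogous factor for $I'$. The two factors are independent. If $|t_1-t_2|>2$, then $E_{t_1}$ and $E_{t_2}$ are independent. If $|t_1-t_2|=j/\ell\le2$, then $E_{t_2}$ excludes a label of $C\cup C'$ from an additional length of at least $\min\{j/\ell,1\}$. Hence $\bP(E_{t_2}\mid E_{t_1})\le e^{-cj}$ for a constant $c>0$. The second moment of the first factor is therefore at most
\[1+\frac{2}{p|I|}\sum_{j\ge0}e^{-cj}=O(1),\]
and likewise for the second. The law of $(V,y)$ has the same form with $\gamma C'$ in place of $C'$, so its density also has bounded second moment. By Cauchy--Schwarz, an event of probability $o(1)$ in the model has probability $o(1)$ under both laws.

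An almost exact estimator would therefore recover both $x$ and $y$ from their common data. So with high probability $y=\sigma x$ on all but $o(n)$ vertices, for some $\sigma\in\Omega$. Also with high probability, $x$ uses every label $\Theta(n)$ times in each of the slabs $[L/8,L/2]$ and $[5L/8,L]$. The first slab forces $\sigma=\gamma$ and the second forces $\sigma=\id$, a contradiction. \qed

\section{Properties of the Cost}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
(a) For any coupling and any cover, a conflict has probability at most $\pi(C)+\pi(C')$. Conversely, take two copies of $Z$. Join a source to each $a$ in the first copy with capacity $\pi_a$, and join each $b$ in the second to a sink with capacity $\pi_b$. Join $a$ to $b$ with infinite capacity when $(a,b)$ is a conflict. Finite cuts are covers, so the max-flow min-cut theorem gives a measure of mass $\kappa(\omega)$ on the conflicts with both marginals at most $\pi$. Couple the remaining mass arbitrarily.

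(b) The pair $(a,b)$ is a conflict of $\omega$ exactly when $(\sigma a,\sigma b)$ is a conflict of $\sigma\omega\sigma^{-1}$, and $\sigma$ preserves $\pi$.

(c) The pair $(\emptyset,\supp\omega)$ is a cover. Now let $(C,C')$ be any cover. If some $b\in\supp\omega$ is not in $C'$, then $C$ contains all witnesses for $b$ and $\omega b$. Otherwise $C'\supseteq\supp\omega$. In that case $C'$ contains all witnesses for $b$ and $\omega b$, for any $b\in\supp\omega$, because $\omega c=c$ implies $P_{bc}=P_{\omega b,c}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:universal}]
For $0\le i<r$, let level $i$ be the set $(G/N_i)\times\{0,1\}$, with total mass $1/\Lambda_{i+1}-1/\Lambda_i$ spread uniformly. Let $Z$ consist of these levels and one extra label of mass $1-1/\Lambda_r$. The group $G$ acts faithfully by left multiplication on the cosets, fixing the extra label. Assign distinct Bernoulli laws to the distinct $G$-orbits of unordered pairs $\{a,b\}$, allowing $a=b$. Then $P_{aa}\ne P_{ab}$ for $a\ne b$, so witnesses exist, and $G\subseteq\Omega$.

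Let $e_0,e_1$ be the two copies of the identity in level $0$. Both have trivial stabilizer in $G$. Any $\omega\in\Omega$ preserves each $G$-orbit of labels and of pairs. After composing with an element of $G$, we may assume $\omega e_0=e_0$. For $b\notin Ge_0$, there is $g\in G$ with $\{e_0,\omega b\}=g\{e_0,b\}$. This forces $ge_0=e_0$, so $g=1$ and $\omega b=b$. In particular $\omega$ fixes $e_1$, and the same argument with $e_1$ shows that it fixes $Ge_0$ pointwise. Thus $\Omega=G$.

By normality, an element $g\in N_j\setminus N_{j-1}$ moves exactly the labels in levels $i<j$, which have mass $1/\Lambda_j$. Couple each label $a$ in a level with its other copy $\bar a$, and the extra label with itself. The two copies lie in different orbits and have the same stabilizer, so $(a,\bar a)$ is a conflict of $g$ whenever $g$ moves $a$. By Proposition \ref{prop:cost}(a) and (c), $\kappa(g)=1/\Lambda_j$, and the claim follows.
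\end{proof}

\section{Conclusion}

On a long torus, the limits of label propagation are set by the symmetries of the model, each with its own vertex cover cost. These costs determine the threshold for almost exact recovery, the optimal accuracy below it, and the reach of a seed. A linear-time algorithm attains the optimal accuracy, with no distinctness or bounded-likelihood assumption.

Two questions remain open. At a critical intensity we have shown that almost exact recovery fails, but we have not found the limiting law of the optimal agreement. Second, the proof of Lemma \ref{lem:key} uses that the law of a visible pair does not depend on its distance. In the distance-dependent model of \cite{GJ,HOS}, different conflicts may be visible at different ranges, and we do not know whether a finite linear program still gives the thresholds.

\end{document}
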